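# Lower Bounds for Learning Supervised PageRank with Deterministic and Randomized Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many passes over the graph are needed to find an approximate stationary point of the Supervised PageRank loss. A pass multiplies the edge-feature matrices by a block of vectors. The estimate of Bogolubsky et al. for their two-level gradient method is a product of three factors: $L\Delta/\varepsilon$ outer iterations, the inverse restart probability $1/\alpha$, and a logarithm. We prove that this product is necessary, up to a constant, for all deterministic methods and for randomized methods that obey a linear span condition. The block size may be any fixed power of the number $m$ of parameters. For unrestricted randomized methods, we prove that the first factor is necessary. The lower bounds assume that $\alpha\le1/2$, $\Delta\le L$, $\varepsilon$ is small, and both $m$ and the number of judged pairs are polynomially large. The hard instances belong to the original model, with nonnegative linear weights and the squared hinge loss. An adjoint method attains the full product with one vector per pass.

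## 1. INTRODUCTION

PageRank [11] scores the vertices of a graph by the stationary distribution of a random walk with restarts. In its supervised versions [2, 16], the walk depends on features, whose coefficients are fitted to relevance judgments. The resulting problem is non-convex, and each evaluation of its objective requires solving a large linear system.

Bogolubsky et al. [3] analysed two-level methods for this problem. Let $L$ be the Lipschitz constant of the gradient of the loss, $\Delta$ the initial optimality gap, and $\varepsilon$ the target for the squared norm of the gradient mapping. Their gradient method makes $O(L\Delta/\varepsilon)$ outer iterations. Each one computes the stationary distribution and its $m$ partial derivatives from scratch, using $1/\alpha$ times a logarithmic number of passes.

Several improvements look plausible. The stationary distribution is a rational function of the parameters, so the generic lower bound for smooth functions [4] need not apply. The method computes a whole Jacobian but uses only a gradient. Also, warm starts remove the logarithm in standard analyses of bilevel optimization [1, 9].

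We show that none of these improves the worst-case number of passes. Let $r$ bound the number of judged pairs per query. Suppose that $\alpha\le 1/2$, $\Delta\le L$, $\varepsilon$ is small, and $m$ and $r$ are polynomially large, as specified in (5.1). Then the optimal number of passes is

$$\Theta\left(\frac{L\Delta}{\varepsilon}\cdot\frac1\alpha\cdot\ln\frac{r}{\alpha\sqrt\varepsilon}\right).\tag{1.1}$$

This holds for deterministic methods and for randomized methods of linear span type, a class containing both algorithms of [3]. It holds for every block size between $1$ and any fixed power of $m$. Thus the count of matrix–vector products in [3] can be reduced by the factor $m$, and no further within these classes. For arbitrary randomized methods we obtain the outer factor only.

The closest lower bounds concern minimax and bilevel problems [14, 8, 5]. They nest an inner chain inside a non-convex outer chain. In particular, Chen, Ji and Zhang [5] obtain bounds that are tight up to logarithms for quadratic lower levels. Their solution map is affine, so a method with blocks of size $m$ recovers it in one inner solve. Their upper-level objective is also chosen freely, whereas ours is known and convex in the scores. Parallel lower bounds for general smooth functions [15] use local oracles, whereas a pass gives information about all parameter values at once. A lower bound with the logarithm is known for a single general linear system [6], but it does not say that the cost recurs at every outer iteration.

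Our construction hides a chain of pointers between polynomial features of the parameters. There are far more features than vectors in a block. The hinges turn the pointers into a non-convex chain, and layers of the graph delay the discovery of each pointer. We borrow the form of the chain from Carmon et al. [4], the nesting idea from [14, 8, 5], and the resisting oracle from Nemirovsky [10]. Fourier approximation by squared hinges (see [12]), hiding a spike in Gaussian noise (see [13]), and adjoint differentiation (see [7]) are also known tools.

Sections 2 and 3 give the model and the problem. Section 4 contains the upper bound. Section 5 constructs the hard instances, Section 6 states the lower bounds, and Section 7 discusses their scope. The proofs are in the Appendix.

## 2. MODEL DESCRIPTION

We use the model of [3]. A directed graph has a set of seed vertices. Each seed $i$ has features $\mathbf V_i\in\mathbb R_+^{m_1}$, and each edge $i\to j$ has features $\mathbf E_{ij}\in\mathbb R_+^{m_2}$. Put $m=m_1+m_2$ and $\mathbf S_i=\sum_j\mathbf E_{ij}$. For a positive vector $\varphi=(\varphi_1,\varphi_2)$, the restart and transition probabilities are

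$$[\pi^0(\varphi)]_i=\frac{\langle\varphi_1,\mathbf V_i\rangle}{\sum_{\text{seeds }j}\langle\varphi_1,\mathbf V_j\rangle},\qquad [P(\varphi)]_{ij}=\frac{\langle\varphi_2,\mathbf E_{ij}\rangle}{\langle\varphi_2,\mathbf S_i\rangle}.$$

The denominators are assumed positive, and $\pi^0$ vanishes outside the seeds. At a vertex without outgoing edges, the row of $P$ is $\pi^0$. The vector of scores is

$$\pi(\varphi)=\alpha\sum_{i\ge0}(1-\alpha)^i\,(P(\varphi)^T)^i\,\pi^0(\varphi).\tag{2.1}$$

## 3. LOSS-MINIMIZATION PROBLEM STATEMENT

Each query $q\in Q$ has its own graph, with at most $p$ vertices and outdegrees at most $s$. Some vertices are judged, that is, given relevance labels. The problem is

$$\min_{\varphi\in\Phi}f(\varphi),\qquad f(\varphi)=\frac1{|Q|}\sum_{q\in Q}\|(A_q\pi_q(\varphi)+b_q)_+\|^2,\qquad\Phi=\{\varphi:\|\varphi-\mathbf 1\|\le\tfrac12\}.$$

Unmarked norms are Euclidean, and $\mathbf 1$ is the all-ones vector. The matrix $A_q$ has one row for each pair of judged vertices with different labels. This row has $+1$ at the less relevant vertex and $-1$ at the more relevant one. The entries of $b_q$ are margins in $[0,1]$, determined by the labels.

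Let $\mathcal C=\mathcal C(\alpha,m,r,L,\Delta)$ be the class of instances in which every $A_q$ has at most $r$ rows, $\nabla f$ is $L$-Lipschitz on $\Phi$, and $f(\mathbf 1)-\min_\Phi f\le\Delta$. Define

$$g_M(\varphi)=M\big(\varphi-\mathrm{Proj}_\Phi(\varphi-\nabla f(\varphi)/M)\big),\qquad\Lambda=\ln\frac r{\alpha\sqrt\varepsilon}.$$

A point $\varphi\in\Phi$ is *$\varepsilon$-stationary* if $\|g_L(\varphi)\|^2\le\varepsilon$. In [3], $M$ is chosen by line search, so our lower bounds will cover every $M\ge10\sqrt\varepsilon$. For $M\le\sqrt\varepsilon$, every point passes the test.

**Passes.** A method knows the whole instance, including the sums $\mathbf S_i$, except for the individual edge features. Let $E_l$ be the matrix of the $l$-th edge feature on the disjoint union of the graphs. In a *pass*, the method submits a block of vectors, each declared forward or backward. For all $l$, it receives $E_l^Tv$ for each forward vector $v$ and $E_lv$ for each backward vector $v$. The answers are exact, and all other computation is free. The *width* of a method is its largest block size.

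**Propagation methods.** We use this name for methods satisfying the following span condition. Every forward vector belongs to the smallest linear space that

- contains all earlier answers to forward vectors;
- contains all vectors supported on seeds, judged vertices and vertices without outgoing edges;
- is closed under multiplying each coordinate $i$ by a function of $\mathbf S_i$ and of the query containing $i$.

The same condition, with backward answers, applies to backward vectors. Coefficients and parameter values may be chosen arbitrarily, including at random. This class includes power iterations, warm starts, single-loop schemes, and forward and reverse differentiation. Algorithms 2 and 4 of [3] are propagation methods of widths $1$ and $m$.

**Remark 3.1.** There is no convex counterpart of our lower bounds, because a loss that is convex on $\Phi$ is constant there. Indeed, $f$ is invariant under scaling of $\varphi$, so $g=\nabla f(\varphi)$ is orthogonal to $\varphi$. At an interior point, for a small fixed $\eta>0$ and all small $t>0$, convexity gives

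$$f(\varphi+tg)=f((1+\eta)(\varphi+tg))\ge f(\varphi)+(1+\eta)t\|g\|^2.$$

Letting $t\to0$ forces $g=0$.

## 4. NUMERICAL CALCULATION OF THE GRADIENT OF $f(\varphi)$

The matrix iteration of [3] can be replaced by one adjoint iteration. Assume $\varepsilon\le r^2$ and put $N_1=\lceil(\Lambda+\ln160)/\alpha\rceil$. Let $\tilde\pi_q$ be the sum of the first $N_1$ terms of (2.1), and define

$$\tilde v_q=2\sum_{i<N_1}(1-\alpha)^iP_q^iA_q^T(A_q\tilde\pi_q+b_q)_+,$$

$$\tilde g=\frac1{|Q|}\sum_q\nabla_\varphi\Big[\alpha\langle\tilde v_q,\pi_q^0(\varphi)\rangle+(1-\alpha)\langle\tilde\pi_q,P_q(\varphi)\tilde v_q\rangle\Big].$$

The vectors $\tilde\pi_q,\tilde v_q$ are held fixed in this differentiation.

**Lemma 1.** *The vector $\tilde g$ is computable in $2N_1$ passes of width one, and $\|\tilde g-\nabla f(\varphi)\|\le\sqrt\varepsilon/4$.*

**Algorithm 1 (adjoint gradient method).**

1. Set $\varphi=\mathbf 1$.
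2. Compute $\tilde g$ and $\varphi^+=\mathrm{Proj}_\Phi(\varphi-\tilde g/L)$.
3. If $L\|\varphi-\varphi^+\|\le\frac34\sqrt\varepsilon$, output $\varphi$. Otherwise set $\varphi=\varphi^+$ and return to Step 2.

**Theorem 1.** *Let $\varepsilon\le r^2$. On $\mathcal C$, Algorithm 1 finds an $\varepsilon$-stationary point in at most $2N_1(11L\Delta/\varepsilon+1)$ passes. It is a deterministic propagation method of width one.*

## 5. HARD INSTANCES

Fix an integer $\omega\ge1$. We consider methods of width at most $m^\omega$. From now on, assume

$$\alpha\le\tfrac12,\qquad\Delta\le L,\qquad\varepsilon\le c_*L\Delta,\qquad m\ge\Big(\frac{L^2\Lambda}{\alpha\varepsilon}\Big)^C,\qquad r\ge\max\{1,L\}\,m^C.\tag{5.1}$$

Here $c_*>0$ is a small absolute constant and $C=C(\omega)$ is large. For example, if $L=\Delta=1$ and $\varepsilon$ is small, then $m$ and $r$ can be polynomial in $1/(\alpha\varepsilon)$. In that case $\Lambda=\Theta(\ln\frac1{\alpha\varepsilon})$.

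### 5.1. GENERAL FRAMEWORK

Let $\gamma\ge1$ be the absolute constant in (B.1) below. Set

$$\rho=\frac L{1440\gamma\sqrt\varepsilon},\qquad\lambda=\frac{30\sqrt\varepsilon}\rho,\qquad T=\Big\lfloor\frac{L\Delta}{5760^2\gamma^4\varepsilon}\Big\rfloor,\qquad N=\Big\lfloor\frac\Lambda{96\alpha}\Big\rfloor,$$

$$k=\lfloor(m-2)/T\rfloor,\qquad K=m^{\omega+15},\qquad d=6\omega+91.$$

The chain will have $T$ links, each delayed by $N$ passes.

By (5.1), we have $T,N\ge2$ and $4\gamma\sqrt T\le\rho$. For large $C$, each of $T,N,\rho^d,1/\alpha$ is at most $m^{1/10}$, and $m$ exceeds any prescribed constant depending on $\omega$. Constants in $O(\cdot)$ below may depend on $\omega$, but not on $C$.

**Lemma 2.** *There are unit vectors $u_1,\dots,u_K\in\mathbb R^k$ such that the Gram matrix of their tensor powers $u_i^{\otimes d}$ has operator norm at most $2$.*

For $v\in\mathbb R^k$ and $w\in\mathbb R^K$, define

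$$F(v)=(\langle u_i,v\rangle^d)_{i\le K},\qquad\|w\|_*=\max_{\|v_1\|=\dots=\|v_d\|=1}\Big|\sum_iw_i\prod_{j=1}^d\langle u_i,v_j\rangle\Big|.$$

Lemma 2 gives

$$\|F(v)\|\le\sqrt2\|v\|^d,\qquad\|w\|_*\le\sqrt2\|w\|.\tag{5.2}$$

Let $X$ be the ball of radius $\rho$ about the origin in $\mathbb R^{Tk}$, with points $x=(x_1,\dots,x_T)$. For a function $H$ on $X$, let $\|H\|_X$ be the largest of $\sup|H|$, $\sup\|\nabla H\|$, and the Lipschitz constant of $\nabla H$.

Take $m_1=1$ and $m_2=m-1$. Fix a $Tk\times m_2$ matrix $U$ with orthonormal rows and $U\mathbf 1=0$. Let $\mu\in[\frac12,\frac32]$ be the mean of the coordinates of $\varphi_2$. Then

$$x(\varphi)=\rho\,U\varphi_2/\mu$$

maps $\Phi$ into $X$.

Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put $\chi(y)=8+4\arctan y$. For indices $a=(a_1,\dots,a_T)\in\{1,\dots,K\}^T$, define

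$$H_a(x)=\tfrac12\|x\|^2-\sum_{t=1}^T\Psi(y_{t-1})\chi(y_t),\qquad y_t=\langle u_{a_t},x_t\rangle.$$

By convention, $a_0=1$ and $x_0=u_1$, so $y_0=1$.

**Lemma 3.** *Suppose that $\|H-H_a\|_X\le\frac12$ and $f(\varphi)=\lambda H(x(\varphi))+\mathrm{const}$. Then $\nabla f$ is $L$-Lipschitz on $\Phi$, and $f(\mathbf 1)-\min_\Phi f\le\Delta$. Every $\varphi\in\Phi$ with $y_T<1$ satisfies*

$$\|g_M(\varphi)\|^2>\varepsilon\quad\text{for all }M\ge10\sqrt\varepsilon.\tag{5.3}$$

In particular, such a point is not $\varepsilon$-stationary.

### 5.2. BUILDING THE LEARNING PROBLEM

The indices $a_t$ will be stored in matrices $W_1,\dots,W_T\in[-2,2]^{K\times K}$. Let $e_i$ be the coordinate vectors of $\mathbb R^K$. Call $(a,W)$ *admissible* if, for every $t$, each row $w$ of $W_t-e_{a_t}e_{a_{t-1}}^T$ satisfies $\|w\|_*\le m^{-2}$. Write

$$c_t=W_tF(x_{t-1}),\qquad y_{t,i}=\langle u_i,x_t\rangle.$$

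The next lemma approximates $H_a$ by squared hinges in which only $W$ is unknown.

**Lemma 4.** *There are numbers $B,R\ge1$ and affine functions $\ell_j:\mathbb R^2\to\mathbb R$, independent of $(a,W)$, with the following properties. The number of functions, the magnitudes of their coefficients, and $B,R$ are at most $m^{O(1)}$. Put*

$$J_0=\tfrac12\|x\|^2-B\sum_{t=1}^T\sum_{i=1}^K(1+y_{t,i}^2),\qquad J_t=-B\|c_t\|^2\quad(1\le t\le T),$$

$$H_W=\sum_{t,i,j}\big(\ell_j(c_{t,i},y_{t,i})\big)_+^2+\sum_{t=0}^T\Big(R+\frac{J_t}{2R}\Big)_+^2-(T+1)R^2.$$

*Then $\|H_W-H_a\|_X\le\frac12$ for every admissible pair.*

A *circuit* is a recurrence in $\mathbb R^n$ of the form

$$\xi_0=0,\qquad\xi_i=Y_i(x)\xi_{i-1}+\beta_i(x),\quad1\le i\le h.$$

Its output is $\xi_h$. We allow three kinds of steps:

- a *general step* has entries affine in $x$, with coefficients of magnitude $m^{O(1)}$;
- a *copy* has $Y_i=I$ and $\beta_i=0$;
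- a *relay* has $Y_i=z'z^T/n$ and $\beta_i=0$, where $z,z'\in[-1,1]^n$.

Up to a constant, $H_W$ is the sum of $\|(\xi_h)_+\|^2$ over the following $2T+1$ circuits. Here $D_t=\mathrm{diag}(y_{t,1},\dots,y_{t,K})$.

- Circuit $\mathsf A_t$ computes $F(x_{t-1})=D_{t-1}^d\mathbf 1$ in $d$ steps, applies $W_t$, and outputs all $\ell_j(c_{t,i},y_{t,i})$.
- Circuit $\mathsf B_t$ outputs $R+J_t/(2R)$, using $\|c_t\|^2=\mathbf 1^TD_{t-1}^dW_t^TW_tD_{t-1}^d\mathbf 1$.
- Circuit $\mathsf B_0$ outputs the quadratic polynomial $R+J_0/(2R)$ in two steps.

Each has at most $2d+3$ general steps. We pad with zero coordinates to a common dimension $n$, where $K\le n\le m^{O(1)}$, and with final copies to a common length.

**Lemma 5.** *Consider $2T+1$ circuits of dimension $n$ and length $h\le3N+2d+3$, each with between $1$ and $2d+3$ general steps. There is a Supervised PageRank instance with $p\le2r$, at most $r$ judged pairs per query, and*

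$$f(\varphi)=\lambda\sum_{\text{circuits}}\|(\xi_h(x(\varphi)))_+\|^2.$$

*Each circuit has its own graph, with layers $0,\dots,h$ of vertices $(i,j,\pm)$, $j\le n$. The data known to a method depend on the circuits only through $n$ and the kinds of their steps.*

The *trace* of a vector $v$ on layer $i$ of one of these graphs is

$$\hat v_i=\big(v(i,j,+)-v(i,j,-)\big)_{j\le n}.$$

The construction also has the following property. If step $i$ has a constant matrix $Y_i$ and $\beta_i=0$, an answer depends on $Y_i$ only through

$$Y_i\hat v_{i-1}\ \text{ for forward }v,\qquad Y_i^T\hat v_i\ \text{ for backward }v.\tag{5.4}$$

By Lemmas 3–5, every admissible pair gives an instance in $\mathcal C$.

## 6. LOWER COMPLEXITY BOUNDS

### 6.1. DETERMINISTIC METHODS

For deterministic methods, we take each $W_t$ of rank one and factor it through relays. Each pass reveals at most one new vector in the sequence of all these factorizations.

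**Theorem 2.** *Assume (5.1). Let a deterministic method of width at most $m^\omega$ make at most $c_*L\Delta\Lambda/(\alpha\varepsilon)$ passes. Then there is an instance in $\mathcal C$, with $p\le2r$, on which its output satisfies (5.3).*

### 6.2. RANDOMIZED METHODS

A random vector would expose a rank-one matrix immediately. We therefore take

$$W_t=e_{a_t}e_{a_{t-1}}^T+m^{-3}Z_t.\tag{6.1}$$

The indices $a_1,\dots,a_T$ are uniform, the entries of the $Z_t$ are standard Gaussian, and all are independent. The noise has rows of large Euclidean norm, which hides the pointers. It is nevertheless small in $\|\cdot\|_*$, which preserves the chain.

Consider a game played in rounds. A player submits vectors $v\in\mathbb R^K$ and receives $W_tv$ and $W_t^Tv$ for all $t$.

**Lemma 6.** *The pair (6.1) is admissible with probability at least $1-1/m$. Suppose a player submits at most $m^{\omega+1}$ vectors in total over $T-1$ rounds and then outputs $x\in X$. Then $\Pr(y_T\ge1)\le2/m$.*

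**Theorem 3.** *Assume (5.1). Let a randomized method of width at most $m^\omega$ satisfy one of the following conditions:*

*(i) it is a propagation method and makes at most $c_*L\Delta\Lambda/(\alpha\varepsilon)$ passes;*

*(ii) it makes at most $c_*L\Delta/\varepsilon$ passes.*

*Then there is an instance in $\mathcal C$, with $p\le2r$, on which its output satisfies (5.3) with probability at least $3/4$.*

**Corollary 1.** *Assume (5.1). Suppose that, instead of making a pass, a randomized method chooses $\varphi$ at each iteration and receives all $\pi_q(\varphi)$ and their derivatives up to order $\omega$, exactly. It needs $\Omega_\omega(L\Delta/\varepsilon)$ iterations to find an $\varepsilon$-stationary point with probability at least $1/2$ on every instance in $\mathcal C$.*

## 7. DISCUSSIONS AND CONCLUSIONS

Theorems 1, 2 and 3(i) give (1.1). For comparison, the constant $\beta_1$ of [3] is at most $12p$ on our feasible set. Under (5.1), with $p\le2r$ and initial estimate $L_0=L$, the analysis behind Theorem 4 of [3] therefore gives $O(L\Delta\Lambda/(\alpha\varepsilon))$ passes of width $m$. This matches Theorem 2, including the logarithm.

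There is no conflict with the warm-start results [1, 9]. They use smoothness constants of the two levels separately. Here, as in [3], $L$ belongs to the composed loss and can be much smaller.

Our graphs have large outdegrees. This is unavoidable, since $s$ backward vectors forming a Vandermonde matrix determine all edge features. The bounds count passes and do not give a matching lower bound on arithmetic operations. They also leave open the case of small $m$ or $r$, and the inner factor for randomized methods outside the propagation class.

## Appendix A. Omitted proofs for Section 4

### A.1. Proof of Lemma 1

The two sums take $N_1-1$ passes each, and the products $E_l\tilde v_q$ take one more.

Fix a query and drop its index. Denote differentiation along a unit direction by a dot. Since all coordinates of $\varphi$ are at least $1/2$, every vertex or edge weight $w$ satisfies $|\dot w|\le2w$. Hence $\dot\pi^0$ and each row of $\dot P$ have $1$-norm at most $4$.

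Put $u=2A^T(A\pi+b)_+$ and $v=\sum_{i\ge0}(1-\alpha)^iP^iu$. Differentiating $\pi=\alpha\pi^0+(1-\alpha)P^T\pi$ shows that the derivative of this query's loss is

$$\langle u,\dot\pi\rangle=\alpha\langle v,\dot\pi^0\rangle+(1-\alpha)\langle\pi,\dot Pv\rangle.$$

We have $\|u\|_\infty\le4r$ and $\|v\|_\infty\le4r/\alpha$. Let $\delta=(1-\alpha)^{N_1}=\|\pi-\tilde\pi\|_1$. Replacing $\pi$ by $\tilde\pi$ changes $u$ by at most $2r\delta$ in the $\infty$-norm. Adding the truncation error gives $\|v-\tilde v\|_\infty\le6r\delta/\alpha$. The error in the derivative is thus at most

$$4\|v-\tilde v\|_\infty+4\delta\|v\|_\infty\le40r\delta/\alpha\le\sqrt\varepsilon/4.$$

Average over the queries and maximize over the direction. ∎

### A.2. Proof of Theorem 1

Put $\eta=L\|\varphi-\varphi^+\|$. If $\eta\le\frac34\sqrt\varepsilon$, Lemma 1 and nonexpansiveness of the projection give $\|g_L(\varphi)\|\le\sqrt\varepsilon$. Otherwise, smoothness and the projection inequality $\langle\tilde g,\varphi^+-\varphi\rangle\le-\eta^2/L$ give

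$$f(\varphi)-f(\varphi^+)\ge\frac{\eta^2}{2L}-\frac{\eta\sqrt\varepsilon}{4L}\ge\frac{3\varepsilon}{32L}.$$

There can be at most $11L\Delta/\varepsilon$ such steps. ∎

## Appendix B. Omitted proofs for Section 5

### B.1. Proof of Lemma 2

Choose the $u_i$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. For $i\ne j$, Hoeffding's inequality gives

$$\Pr(|\langle u_i,u_j\rangle|>k^{-1/3})\le2\exp(-k^{1/3}/2).$$

Since $k\ge\sqrt m$ and $m$ is large, some choice avoids all these events. Its Gram matrix has unit diagonal and off-diagonal entries of magnitude at most $m^{-d/6}\le1/K$. Its norm is therefore at most $2$. ∎

### B.2. Proof of Lemma 3

The variables $y_1,\dots,y_T$ are coordinates along orthonormal directions. As a function of them, the sum in $H_a$ has bounded terms, bounded partial derivatives, and a tridiagonal Hessian with bounded entries. Thus, for an absolute constant $\gamma\ge1$,

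$$|H-\tfrac12\|x\|^2|\le\gamma T,\qquad\|\nabla H-x\|\le\gamma\sqrt T,\qquad\mathrm{Lip}(\nabla H)\le\gamma.\tag{B.1}$$

Since $x(\mathbf 1)=0$, the initial gap is at most $2\lambda\gamma T\le\Delta$.

Writing $\bar v$ for the mean of $v\in\mathbb R^{m_2}$, the derivatives of $x(\varphi)$ are

$$x'[v]=\frac{\rho Uv-x\bar v}\mu,\qquad x''[v,w]=-\frac{x'[v]\bar w+x'[w]\bar v}\mu.$$

Their norms are at most $4\rho$ and $16\rho$. Also, $\|\nabla H\|\le2\rho$. Hence

$$\mathrm{Lip}(\nabla f)\le\lambda(16\gamma\rho^2+32\rho^2)\le48\gamma\lambda\rho^2=L.$$

Now suppose $y_T<1$, and let $t$ be the first index with $y_t<1$. Then $\Psi(y_{t-1})=1$. Since $\Psi'\ge0$ and $\chi>0$,

$$\partial H_a/\partial y_t\le y_t-\frac4{1+y_t^2}\le-1.$$

Thus $\|\nabla H\|\ge1/2$. The two terms in

$$\nabla_{\varphi_2}f=\frac\lambda\mu\Big(\rho U^T\nabla H-\langle x,\nabla H\rangle\frac{\mathbf 1}{m_2}\Big)$$

are orthogonal. Consequently,

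$$\|\nabla f\|\ge\frac{\lambda\rho}\mu\|\nabla H\|\ge10\sqrt\varepsilon,\qquad\langle\nabla f,\varphi-\mathbf 1\rangle=\frac\lambda\mu\langle\nabla H,x\rangle.$$

If $\|x\|\ge\gamma\sqrt T$, the last expression is nonnegative by (B.1). Otherwise $\|x\|\le\rho/4$, and it is at least $-\|\nabla f\|/4$. In both cases,

$$\max_{\psi\in\Phi}\langle\nabla f,\varphi-\psi\rangle=\langle\nabla f,\varphi-\mathbf 1\rangle+\tfrac12\|\nabla f\|\ge\tfrac14\|\nabla f\|.$$

Let $\varphi^+=\varphi-g_M/M$. The projection inequality gives $\langle\nabla f,\varphi^+-\psi\rangle\le\langle g_M,\varphi^+-\psi\rangle\le\|g_M\|$ for $\psi\in\Phi$. The maximum above is therefore at most $\|g_M\|(1+\|\nabla f\|/M)$. For $M\ge10\sqrt\varepsilon$, we obtain

$$\|g_M\|\ge\frac1{4(1/\|\nabla f\|+1/M)}\ge\tfrac54\sqrt\varepsilon.\qquad∎$$

### B.3. Proof of Lemma 4

Put $G(c,y)=-\Psi(c^{1/d})\chi(y)$, using the real root; $d$ is odd. This function vanishes for $c\le2^{-d}$ and is independent of $c$ for $c\ge1$. It is smooth, with derivatives up to order six bounded by $O(1)$.

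Let $\eta=1/(Km^3)$. We first show that, on $[-m,m]^2$,

$$\sum_j(\ell_j(c,y))_+^2-B(1+c^2+y^2)=G(c,y)+\mathcal E(c,y),\tag{B.2}$$

where $|\mathcal E|$, $\|\nabla\mathcal E\|$ and $\mathrm{Lip}(\nabla\mathcal E)$ are at most $\eta$.

In the variables $(c,y)/m$, multiply $G$ by a fixed smooth cutoff equal to $1$ on $[-1,1]^2$ and supported in $(-3,3)^2$. Extend it with period $6$. Its Fourier coefficient at $\zeta\in\mathbb Z^2\setminus\{0\}$ is $O(m^6\|\zeta\|^{-6})$. Discarding frequencies with $\|\zeta\|>I$ causes an error $O(m^6I^{-2})$ in the function and its first two derivatives. This is at most $\eta/2$ for some $I=m^{O(1)}$.

There remain $m^{O(1)}$ sinusoids, each a function of one variable $\tau=\langle\zeta,(c,y)\rangle/m\in[-2I,2I]$. Approximate the second derivative of each by a step function on a uniform grid. Integrate twice, matching the value and derivative at the left endpoint. All amplitudes, frequencies and interval lengths are $m^{O(1)}$, so $m^{O(1)}$ grid points make the total additional error at most $\eta/2$ in all three quantities.

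The result is a quadratic polynomial plus a signed combination of squared hinges. Remove negative coefficients using $-(\tau)_+^2=(-\tau)_+^2-\tau^2$, and absorb positive coefficients into the affine functions. The remaining polynomial is a quadratic form in $(1,c,y)$. After adding $B(1+c^2+y^2)$ with $B=m^{O(1)}$, it is a sum of three squares. Each square is a sum of two squared hinges. This proves (B.2).

For an admissible pair,

$$c_{t,i}=\mathbb 1_{\{i=a_t\}}\,y_{t-1}^d+\delta_{t,i},\qquad\|\delta_{t,i}\|_X\le d^2\rho^dm^{-2}.$$

If $i\ne a_t$, then $|c_{t,i}|<2^{-d}$, so $G(c_{t,i},y_{t,i})=0$ on $X$. If $i=a_t$, then

$$G(c_{t,i},y_t)+\Psi(y_{t-1})\chi(y_t)=\delta_{t,i}\int_0^1\partial_cG(y_{t-1}^d+\tau\delta_{t,i},y_t)\,d\tau.$$

By the chain rule, the right side has $X$-norm $O(\rho^{3d}m^{-2})$. The sum over $t$ has norm at most $1/8$.

All $c_{t,i}$ and $y_{t,i}$ have $X$-norm at most $m$. Therefore

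$$\Big\|\sum_{t,i}\mathcal E(c_{t,i},y_{t,i})\Big\|_X=O(TK\eta m^2)\le\tfrac18.$$

Summing (B.2) shows that $\sum_{t,i,j}(\ell_j(c_{t,i},y_{t,i}))_+^2+\sum_{t=0}^TJ_t$ is within $1/4$ of $H_a$ in $X$-norm.

Finally, $\|J_t\|_X\le m^{O(1)}$ uniformly over admissible pairs. For a sufficiently large $R=m^{O(1)}$,

$$\Big(R+\frac{J_t}{2R}\Big)_+^2=R^2+J_t+\frac{J_t^2}{4R^2}$$

on $X$, and the last terms have total $X$-norm at most $1/4$. ∎

### B.4. Proof of Lemma 5 and of (5.4)

*Scaling.* Define the size of an affine function $\tau+\langle v,x\rangle$ as $|\tau|+m\rho\|v\|$. In the $j$-th general step of each circuit, multiply the matrix by $\theta$ and the offset by $\theta^j$. For a sufficiently small $\theta=m^{-O(1)}$, every general step then satisfies

$$n\,\mathrm{size}([Y_i]_{j'j})+\mathrm{size}([\beta_i]_{j'})\le1\quad\text{for all }j,j'.\tag{B.3}$$

Relays already satisfy (B.3). The output has been multiplied by a power of $\theta$ with exponent at most $2d+3$. By shrinking the last general step further, we can make this factor any prescribed $\kappa\in(0,\theta^{2d+3}]$, the same for all circuits. Below, $Y_i,\beta_i,\xi_i$ refer to the scaled circuit.

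*Edges.* Layer $0$ consists of seeds with equal features. For a general step or a relay, and signs $\sigma,\sigma'$, give the edge $(i-1,j,\sigma)\to(i,j',\sigma')$ the probability

$$\frac{1+\sigma'\big(\sigma n[Y_i(x)]_{j'j}+[\beta_i(x)]_{j'}\big)}{2n}.\tag{B.4}$$

Write (B.4) as $\tau+\langle v,x\rangle$, and take the feature vector $\tau\mathbf 1/m_2+\rho U^Tv$. It is nonnegative, since (B.3) gives $\tau\ge m\rho\|v\|$. Its inner product with $\varphi_2$ is $\mu(\tau+\langle v,x(\varphi)\rangle)$. The feature vectors leaving a vertex sum to $\mathbf 1/m_2$, so the transition probability is exactly (B.4).

For a copy, use the edges $(i-1,j,\sigma)\to(i,j,\sigma)$. Join layer $h$ to a sink with a loop. Add $\nu=\lfloor r/n\rfloor$ isolated vertices with loops. All these edges have features $\mathbf 1/m_2$. Thus $\mathbf S_i=\mathbf 1/m_2$ at every vertex.

*Scores.* By induction using (B.4), after $i\le h$ transitions the walk is at $(i,j,\sigma)$ with probability $(1+\sigma[\xi_i]_j)/(2n)$. By (2.1),

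$$\pi(h,j,\sigma)=b(1+\sigma[\xi_h]_j),\qquad b=\frac{\alpha(1-\alpha)^h}{2n}.$$

The isolated vertices have score zero. Label them irrelevant, label the vertices $(h,j,-)$ relevant, and use the margin $b$. There are $\nu n\le r$ judged pairs, and the loss of this query is $\nu b^2\|(\xi_h)_+\|^2$. The graph has $2n(h+1)+1+\nu\le2r$ vertices.

*Normalization.* The required formula for $f$ holds when

$$\kappa^2=\frac{\lambda(2T+1)}{\nu b^2}.$$

We check that this choice is allowed. By (5.1), $L/(\alpha\sqrt\varepsilon)\le m\le r/L$, so $\Lambda\le2\ln(r/L)$. Since $\alpha\le1/2$,

$$(1-\alpha)^{2h}\ge4^{-2d-3}\exp(-12\alpha N)\ge4^{-2d-3}(L/r)^{1/4}.$$

Together with $\lambda\le L$, this gives

$$\kappa^2\le m^{O(1)}(L/r)^{3/4}\le m^{O(1)-3C/4}\le\theta^{4d+6}$$

for large $C$.

The edges, labels, margin and sums $\mathbf S_i$ do not depend on the entries of the steps. Neither do $\theta$ and $\kappa$. Finally, a constant matrix $Y_i$ enters (B.4) only through $\sigma\sigma'[Y_i]_{j'j}/2$. Summing this expression against a vector on either adjacent layer proves (5.4). ∎

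## Appendix C. Omitted proofs for Section 6

In at most $TN$ passes, the total number of traces, over all vectors, graphs and layers, is at most

$$m^\omega TN(2T+1)(h+1)<m^{\omega+1}.\tag{C.1}$$

We identify $\mathbb R^K$ with the first $K$ coordinates of $\mathbb R^n$ and truncate traces when necessary. For small enough $c_*$,

$$TN\ge c_*L\Delta\Lambda/(\alpha\varepsilon),\qquad T-1\ge c_*L\Delta/\varepsilon.$$

### C.1. Proof of Theorem 2

Given at most $m^{\omega+1}$ vectors, we can choose vectors of the following two types orthogonal to all of them.

*(a) A unit vector $w\in\mathbb R^K$ within $2m^{-7}$ of some $e_i$.* Let $\Pi$ project onto the span of the given vectors. Since $\sum_i\|\Pi e_i\|^2\le m^{\omega+1}$, some $i$ has $\|\Pi e_i\|\le m^{-7}$. Normalize $(I-\Pi)e_i$.

*(b) A vector $z\in[-1,1]^n$ with $\|z\|^2=(1-1/N)n$.* Intersect the cube with the orthogonal complement of the given vectors. A vertex of this polytope has at least $n-m^{\omega+1}\ge(1-1/N)n$ coordinates equal to $\pm1$. Scale it down.

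Set $w_0=e_1$. For each $t$, we will choose $z_{t,1},\dots,z_{t,N}$ of type (b), and then $w_t$ of type (a), with corresponding index $a_t$. Put $W_t=w_tw_{t-1}^T$. Its Frobenius distance from $e_{a_t}e_{a_{t-1}}^T$ is at most $4m^{-7}$. By (5.2), the pair is admissible.

In $\mathsf A_t$, replace the step $W_t$ by the successive steps

$$z_{t,1}w_{t-1}^T,\quad\frac{z_{t,2}z_{t,1}^T}n,\quad\dots,\quad\frac{z_{t,N}z_{t,N-1}^T}n,\quad\frac{w_tz_{t,N}^T}{n(1-1/N)^N}.$$

Their composition is $W_t$. The first and last are general steps, since $(1-1/N)^N\ge1/4$. The others are relays. In $\mathsf B_t$, replace the two steps $W_t,W_t^T$ by the single step $W_t^TW_t=w_{t-1}w_{t-1}^T$. Lemmas 3–5 give an instance in $\mathcal C$ for every choice of these vectors.

List the vectors in the order

$$w_0,\ z_{1,1},\dots,z_{1,N},\ w_1,\ z_{2,1},\dots,\ w_T,$$

and call them $v_0,\dots,v_{T(N+1)}$. Every step depending on them is a fixed multiple of $v_iv_{i-1}^T$ or $v_iv_i^T$.

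When the method submits pass $j$, choose $v_j$ orthogonal to all traces from passes $1,\dots,j$. This is possible by (C.1). Steps with $i\le j$ are now determined. For $i>j$, both vectors defining the step are, or will be, orthogonal to these traces. The products (5.4) for such steps are therefore zero. Thus we can answer pass $j$ consistently with all later choices.

After at most $TN$ passes, the method outputs $\varphi$, and $w_T$ has not yet been chosen. Choose all remaining vectors orthogonal to all traces. Make $w_T$ also orthogonal to $F(x_T(\varphi))$. By (5.2),

$$|y_T|^d=|\langle e_{a_T}-w_T,F(x_T)\rangle|\le2\sqrt2\,m^{-7}\rho^d<1.$$

Lemma 3 gives (5.3). ∎

### C.2. Proof of Lemma 6

*Admissibility.* Let $z$ be a row of $Z_t$. For fixed unit vectors $v_1,\dots,v_d$, the form defining $\|z\|_*$ is Gaussian with variance at most $2$, by Lemma 2. Take a $1/(2d)$-net of the unit sphere of $\mathbb R^k$ with at most $(1+4d)^k$ points. Replacing the arguments one at a time shows that $\|z\|_*$ is at most twice the maximum over the net. Hence

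$$\Pr(\|z\|_*>m)\le2(1+4d)^{dk}\exp(-m^2/16).$$

Also, an entry of $Z_t$ exceeds $m^3$ in magnitude with probability at most $2\exp(-m^6/2)$. Since $k\le m$, a union bound over rows and entries proves the first claim.

*The game.* Fix the player's random bits. Let $\mathbb P_j$ be the law obtained from (6.1) by deleting the terms $e_{a_t}e_{a_{t-1}}^T$ for $t>j$. The true law is $\mathbb P_T$. Let $\delta_j$ be the total variation distance between the laws of

$$(a,\ \text{answers in the first }j\text{ rounds})$$

under $\mathbb P_T$ and $\mathbb P_j$. Then $\delta_0=0$. We claim that

$$\delta_{j+1}\le\delta_j+2m^{-2}.\tag{C.2}$$

Let $\Pi$ project onto the span of the vectors submitted in rounds $1,\dots,j+1$. It is determined by the answers of the first $j$ rounds. Consider the event

$$\mathcal B=\Big\{\sum_{t>j}\|\Pi e_{a_t}\|^2>m^{-10}\Big\}.$$

Under $\mathbb P_j$, the projector is independent of $a_{j+1},\dots,a_T$. The sum then has expectation at most $Tm^{\omega+1}/K\le m^{-13}$. Markov's inequality gives $\mathbb P_j(\mathcal B)\le m^{-3}$, so $\mathbb P_T(\mathcal B)\le\delta_j+m^{-3}$.

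Now condition on $a$. Interrupt the first $j+1$ rounds just before answering any round in which this sum, computed for the vectors submitted so far, exceeds $m^{-10}$. The sum is nondecreasing, so interruption occurs exactly on $\mathcal B$.

Under $\mathbb P_T$ and $\mathbb P_{j+1}$, the array $W$ is Gaussian with covariance $m^{-6}I$. The difference $S$ of the means consists of the matrices $e_{a_t}e_{a_{t-1}}^T$ with $t\ge j+2$. The answers are adaptively chosen linear functionals of $W$. Orthonormalize these functionals one at a time. Conditional on the past, each new observation is Gaussian with variance $m^{-6}$. By the chain rule, the Kullback–Leibler divergence between the interrupted transcripts is

$$\tfrac12m^6\,\mathbb E\|\text{projection of }S\text{ onto the observed functionals}\|^2.$$

Let $\Pi'$ project onto the span of the answered vectors. The observed component of a matrix $Y$ is $Y-(I-\Pi')Y(I-\Pi')$. For $Y=e_ie_l^T$, its squared Frobenius norm is

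$$1-(1-\|\Pi'e_i\|^2)(1-\|\Pi'e_l\|^2)\le\|\Pi'e_i\|^2+\|\Pi'e_l\|^2.$$

Only the indices $a_{j+1},\dots,a_T$ occur in $S$, each in at most two terms. By the interruption rule, the squared norm of the projection is at most $2m^{-10}$. The divergence is at most $m^{-4}$, and Pinsker's inequality bounds the total variation distance by $m^{-2}$.

Average over $a$. Removing the interruption adds at most $\mathbb P_T(\mathcal B)$ to the distance. This proves (C.2), and hence $\delta_{T-1}\le2T/m^2\le1/m$.

Under $\mathbb P_{T-1}$, the output is independent of $a_T$. By (5.2), at most $2\rho^{2d}$ indices $i$ satisfy $\langle u_i,x_T\rangle\ge1$. Therefore

$$\mathbb P_T(y_T\ge1)\le1/m+2\rho^{2d}/K\le2/m.\qquad∎$$

### C.3. Proofs of Theorem 3 and Corollary 1

*Case (ii).* Apply Lemma 5 to the circuits of Section 5.2 with the matrices (6.1). By (5.4), a player can simulate each pass in one round by submitting all its traces. Thus $T-1$ rounds suffice.

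*Case (i).* Insert copies so that each step $W_t$ or $W_t^T$ is immediately preceded and followed by $N$ copies. At most $3N$ copies are needed in a circuit, so Lemma 5 applies.

All sums $\mathbf S_i$ are equal, no vertex lacks outgoing edges, and layers $1,\dots,h-1$ contain no seeds or judged vertices. On such a layer of a given graph, a forward vector is therefore a linear combination of earlier forward answers. If step $i$ is a copy, its restriction to layer $i$ is a combination of restrictions of earlier forward vectors to layer $i-1$.

Apply this observation $N$ times. The trace of a forward vector of pass $j$ at the input of $W_t$ or $W_t^T$ lies in the span of traces from passes up to $j-N$. In particular, it is zero when $j\le N$. The same argument in the opposite direction applies to the trace of a backward vector at the output of such a step.

After each pass $iN$, for $i=1,\dots,T-1$, let the player submit all new traces in one round. By linearity and (5.4), the player can then answer all passes up to $(i+1)N$. Thus $T-1$ rounds simulate $TN$ passes.

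*Conclusion in both cases.* By (C.1), the player submits fewer than $m^{\omega+1}$ vectors. If the simulation becomes undefined or violates the method's restrictions, let it output $x=0$. This can happen only for an inadmissible pair.

By Lemma 6, with probability at least $1-3/m\ge3/4$, the pair is admissible and the output has $y_T<1$. By averaging, there is a fixed admissible pair for which $y_T<1$ with probability at least $3/4$ over the method's random bits. Its instance belongs to $\mathcal C$, and Lemma 3 proves Theorem 3.

For Corollary 1, use the graphs of case (ii), where $h=2d+3$. The scores and their derivatives up to order $\omega$ are obtained exactly by propagating through the $h$ layers. There are at most $m^\omega$ such derivatives in $\varphi_2$, including the one of order zero, and the score of the sink is determined by normalization. Each iteration can therefore be simulated by $2d+3$ passes of width $m^\omega$. The argument for case (ii) shows that more than $(T-1)/(2d+3)$ iterations are necessary. ∎
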